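# Fixed Stepsizes for the Riemannian Center of Mass: Global Convergence and a Sharp Pinching Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

In negative curvature, the cost function defining the Riemannian $L^2$ center of mass has no globally Lipschitz gradient. We ask which fixed stepsizes nevertheless make steepest descent converge from every starting point. On Hadamard manifolds with sectional curvature in $[-b^2,-a^2]$, $0<a\le b$, and for data in a ball of radius $\rho$, every stepsize below $2\tanh(a\rho)/(b\rho)$ does. For this class of manifolds the threshold is exact if $a=b$, and always within a factor $1.32$ of the best possible. If $a<b$ and $\rho$ is small, the stepsizes that work on the whole class are exactly those up to $2a/b$. Thus, for small data sets, the classical unit step works on the whole class precisely under quarter pinching. For positive definite matrices we obtain a stepsize and a linear rate that depend only on common spectral bounds of the data. This stepsize range is within a factor $4$ of the best possible for every size $m\ge2$, and for $m=2$ we find the exact threshold.

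## 1 Introduction

We study the steepest descent method for the $L^2$ center of mass of finitely many points of a Hadamard manifold. This center goes back to Grove and Karcher [1,2]. With stepsize $1$, the method averages the data in the tangent space at the current point and maps the average back to the manifold. In Euclidean space, any stepsize in $]0,2[$ works, wherever the method starts.

Bento, Bitar, Cruz Neto, Oliveira and Souza [3] analyze the method with Armijo's rule and with a fixed stepsize rule. The latter needs a Lipschitz constant of the gradient, which they establish on compact sets. In negative curvature no global constant exists, so the stepsize covered by their theory shrinks as the starting point moves away. Their experiments, however, use a constant stepsize chosen without reference to the starting point. This suggests our question: *which fixed stepsizes work from every starting point?*

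The fixed stepsize results we know are either local or depend on the starting point. Groisser [4] and Afsari, Tron and Vidal [5] start in a ball containing the data, and [5] explicitly leaves the global behavior aside. The bounds in [6–8] involve a region containing the iterates or the initial distance to the solution. For matrices, Bini and Iannazzo [9] prove local convergence of a Richardson-like iteration, and Ferri et al. [10] choose its stepsize from a spectral interval that also contains the initial matrix. Convergence from arbitrary points is known with a line search [3,11] and for a different, majorization-based iteration [12].

Suppose that the sectional curvature satisfies $-b^2\le K\le -a^2<0$ and that the data lie in a ball of radius $\rho$. We prove that all stepsizes
$$t<\frac{2\tanh(a\rho)}{b\rho}$$
work from every starting point (Theorem 3.1). In hyperbolic space this is exactly the threshold of local stability for the worst data. In variable curvature there is a second, global obstruction. For each $t\in\,]2a/b,2[$ we construct a three-dimensional manifold with the given curvature bounds and two data points, as close together as we wish, for which an orbit escapes to infinity (Theorem 4.1). When $a<b$, the stepsize $2a/b$ itself still works for small $\rho$ (Theorem 3.2). So the *upper* curvature bound, which plays no role in the Lipschitz constant, decides global convergence.

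The manifold of positive definite matrices contains flats, so curvature bounds alone give no stepsize there. We show instead that, for data with spectra in $[\alpha,\beta]$, the second derivative of the cost along every steepest descent geodesic is $O(1+\ln(\beta/\alpha))$ times the squared speed. The bound is independent of the matrix size and of the starting point (Theorem 5.1).

Section 2 fixes the notation. Section 3 proves convergence, Section 4 shows how far the stepsize bounds are optimal, and Section 5 treats matrices.

## 2 Preliminaries

Let $M$ be a finite-dimensional Hadamard manifold. Given data $p_1,\dots,p_n\in M$ and weights $w_i\ge0$ with sum $1$, put
$$f(x)=\frac12\sum_i w_i\,d^2(x,p_i),\qquad v(x)=-\operatorname{grad}f(x)=\sum_i w_i\exp_x^{-1}p_i .$$
Since $\operatorname{Hess}f\ge \mathrm{Id}$, there is a unique minimizer $x^*$. With $f^*=f(x^*)$,
$$d^2(x,x^*)\le 2(f(x)-f^*)\le\|v(x)\|^2. \tag{1}$$

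**Steepest Descent Method (SDM).** Choose $x^0\in M$ and set $x^{k+1}=\exp_{x^k}(t_k\,v(x^k))$.

- (Fixed stepsize) $t_k=t$ for all $k$.
- (Armijo's rule) Given $\eta\in\,]0,1[$, $t_k$ is the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $f(\exp_{x^k}tv(x^k))\le f(x^k)-\eta t\|v(x^k)\|^2$.

Rescaling the metric does not change the iterates.

We use the comparison theorems in the following form; see [13]. Let $u,u'\in T_xM$ have lengths $r,r'$ and make an angle $\theta$, and let $D=d(\exp_xu,\exp_xu')$. Then $D\ge\|u-u'\|$, and
$$\cosh D\le\cosh r\cosh r'-\sinh r\sinh r'\cos\theta\quad\text{if }K\ge-1. \tag{2}$$
If $K\le-1$, the inequality in (2) is reversed.

Three functions, extended continuously to $s=0$, will appear:
$$\psi(s)=s\coth s,\qquad \sigma(s)=\frac{s}{\sinh s},\qquad \Lambda(s)=-\frac{\sigma'(s)}{\sigma(s)}=\frac{\psi(s)-1}{s}.$$
They have the following elementary properties.

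- **(F1)** $\psi$ is even, convex, $1$-Lipschitz and increasing on $[0,\infty[$. The function $z\mapsto\psi(\sqrt z)=1+2\sum_{k\ge1}z/(z+\pi^2k^2)$ is concave.
- **(F2)** $\sigma$ is even. On $[0,\infty[$ it is decreasing, and it is a convex function of $\psi$. Indeed, $-d\sigma/d\psi=(s\cosh s-\sinh s)/(\sinh s\cosh s-s)$ decreases by the monotone form of l'Hôpital's rule, the quotient of the derivatives being $\sigma/2$.
- **(F3)** The Langevin function $\Lambda$ is odd, and concave on $[0,\infty[$. Hence $\Lambda'$ is even and decreasing on $[0,\infty[$, which gives $\Lambda(\rho+z)+\Lambda(\rho-z)\le2\Lambda(\rho)$ for $\rho\ge0$ and $z\in\mathbb R$.

## 3 Global Convergence on Pinched Hadamard Manifolds

In this section the data lie in the closed ball with center $o$ and radius $\rho>0$. For $x\in M$, write $v=v(x)$, $d_i=d(x,p_i)$, $R=d(x,o)$ and
$$\Psi=\sum_i w_i\,\psi(d_i).$$

We first use the lower curvature bound. The idea of majorizing $d^2$ by an affine function of $\cosh d$ was used in hyperbolic space by Lou et al. [14] to design a different algorithm.

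**Proposition 3.1** *If $K\ge-1$, $v\ne0$ and $\ell=t\|v\|>0$, then*
$$f(\exp_x tv)-f(x)\le\sinh\ell\,\big(\Psi\tanh(\ell/2)-\|v\|\big).$$

*Proof* Let $d_i'=d(\exp_xtv,p_i)$, and let $\vartheta_i$ be the angle between $v$ and $\exp_x^{-1}p_i$. The derivative of $\frac12\operatorname{arcosh}^2$ at $\cosh s$ is $\sigma(s)$, so this function is concave. By (2),
$$\tfrac12 d_i'^2-\tfrac12d_i^2\le\sigma(d_i)(\cosh d_i'-\cosh d_i)\le\psi(d_i)(\cosh\ell-1)-d_i\cos\vartheta_i\sinh\ell .$$
Average over $i$, using $\sum_iw_id_i\cos\vartheta_i=\|v\|$. □

The upper curvature bound will control $\Psi$ in terms of $\|v\|$. We need a one-dimensional inequality.

**Proposition 3.2** *Let $l_2-l_1=2\rho$, let $c$ be the affine function that agrees with $\psi$ at $l_1$ and $l_2$, and let $\psi_0=\psi(\rho)$. Then $c(h)\le h\coth(h/\psi_0)$ for all $h>0$.*

*Proof* Put $y=h/\psi_0<h$. If $h\notin\,]l_1,l_2[$, convexity gives $c(h)\le\psi(h)\le h\coth y$.

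Let $l_1<h<l_2$. Interpolating the identity $l\cosh y-\psi(l)\sinh y=\sigma(l)\sinh(l-y)$ between $l_1$ and $l_2$, we get
$$2\rho\,(h\cosh y-c(h)\sinh y)=(h-l_1)\sigma(l_2)\sinh(l_2-y)-(l_2-h)\sigma(l_1)\sinh(y-l_1).$$
We must show that the right side is nonnegative. This is clear if $y\le l_1$. If $y>l_1$, substitute $\sinh z=z/\sigma(z)$. The claim becomes
$$\ln\frac{(h-l_1)(l_2-y)}{(y-l_1)(l_2-h)}\ \ge\ \ln\frac{\sigma(l_1)\,\sigma(l_2-y)}{\sigma(y-l_1)\,\sigma(l_2)} .$$
The left side equals
$$\int_y^h\Big(\frac1{s-l_1}+\frac1{l_2-s}\Big)ds\ \ge\ \frac{2(h-y)}\rho=2y\Lambda(\rho).$$
The right side equals $\int_0^y\big(\Lambda(s-l_1)+\Lambda(l_2-s)\big)ds$, which is at most $2y\Lambda(\rho)$ by (F3). □

**Proposition 3.3** *If $K\le-1$ and $v\neq0$, then $\Psi\le\|v\|\coth\big(\|v\|/\psi(\rho)\big)$.*

*Proof* Take $l_1=R-\rho$ and $l_2=R+\rho$ in Proposition 3.2. The function $c$ is nondecreasing, because $|l_1|\le l_2$. If $R=0$, then $c$ is the constant $\psi(\rho)\ge\Psi$, and we are done.

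Let $R>0$, and let $\theta_i$ be the angle at $x$ between the directions to $o$ and $p_i$. We claim that
$$\psi(d_i)\le c(d_i\cos\theta_i). \tag{3}$$
The triangle inequality gives $l_1\le d_i\le l_2$. If $d_i<|l_1|$, then $l_1<0$ and $d_i\cos\theta_i>l_1$. Hence $\psi(d_i)\le c(l_1)\le c(d_i\cos\theta_i)$.

Otherwise, $\psi(d_i)=c(h)$ for some $h\in[l_1,l_2]$. Define $G$ on $[1,\infty[$ by
$$G(\psi(s))=\psi(s)\cosh R-\sigma(s)\cosh\rho.$$
It is concave by (F2). Since $\cosh(l_j-R)=\cosh\rho$, we have $G(\psi(l_j))=l_j\sinh R$ for $j=1,2$. Therefore $G(\psi(d_i))\ge h\sinh R$. On the other hand, the reversed inequality (2) gives
$$\cosh d_i\cosh R-\sinh d_i\sinh R\cos\theta_i\le\cosh\rho.$$
Multiplying by $\sigma(d_i)$, we obtain $G(\psi(d_i))\le d_i\cos\theta_i\sinh R$. Thus $h\le d_i\cos\theta_i$, and (3) follows.

Finally, $\sum_iw_id_i\cos\theta_i\le\|v\|$. Averaging (3) gives $\Psi\le c(\|v\|)$, and Proposition 3.2 applies. □

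**Theorem 3.1** *Let $-b^2\le K\le-a^2$ with $0<a\le b$, and let the data lie in a closed ball of radius $\rho>0$. If*
$$0<t<t^*:=\frac{2\tanh(a\rho)}{b\rho},$$
*then SDM with fixed stepsize $t$ converges to $x^*$ from every $x^0\in M$, and*
$$f(x^{k+1})-f^*\le\big(1-t(t^*-t)\big)\,\big(f(x^k)-f^*\big).$$

*Proof* Rescale so that $b=1$. Then $a\le1$ and $t^*=2a/\psi(a\rho)$. Let $x\ne x^*$. We have $\psi(s)\le\psi(as)/a$. Applying Proposition 3.3 to the distance $a\,d$, whose curvature is at most $-1$, we get
$$\Psi\le\frac1a\sum_iw_i\psi(ad_i)\le\|v\|\coth\big(t^*\|v\|/2\big).$$
By Proposition 3.1, the function $\varphi(\tau)=f(\exp_x\tau v)$ satisfies $\varphi(t^*)\le\varphi(0)$. Since $\varphi''\ge\|v\|^2$, it follows that $\varphi(t)\le\varphi(0)-\frac12t(t^*-t)\|v\|^2$. Now use (1). □

As $\rho\to0$, the bound $t^*$ increases to $2a/b$. When $a<b$, this limiting stepsize can itself be used.

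**Theorem 3.2** *Let $0<a<b$. There is $\rho_0=\rho_0(a,b)>0$ with the following property. If $-b^2\le K\le-a^2$, $\rho\le\rho_0$ and $0<t\le2a/b$, then SDM with fixed stepsize $t$ converges to $x^*$ from every $x^0\in M$.*

*Proof* Let $b=1$ and $\rho\le\frac14$. It suffices to prove
$$\Psi<\|v\|\coth(a\|v\|)\quad\text{for all }x\ne x^*. \tag{4}$$
Indeed, Proposition 3.1 then shows that every step from a point $x\ne x^*$ strictly decreases $f$. The sublevel sets are compact and the iteration map is continuous, so $x^*$ is the only cluster point.

Since $\exp_x^{-1}$ is $1$-Lipschitz, $|\,\|v\|-R\,|\le\rho$. For $R>\rho$, comparison with curvature $-a^2$ shows that the angles $\theta_i$ are at most $\delta<\pi/2$, where $\sin\delta=\sinh(a\rho)/\sinh(aR)$. Hence
$$\Psi\le\coth(R-\rho)\sum_iw_id_i\le\frac{\|v\|}{\tanh(R-\rho)\cos\delta}.$$
Because $a<1$, as $R\to\infty$ we have, uniformly in $\rho\le\frac14$,
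$$1-\tanh(R-\rho)\cos\delta=\big(2\sinh^2(a\rho)+o(1)\big)e^{-2aR},$$
$$1-\tanh(a(R+\rho))=\big(2e^{-2a\rho}+o(1)\big)e^{-2aR}.$$
Here $\sinh^2(a\rho)<0.1$ and $e^{-2a\rho}>0.6$. So (4) holds whenever $R\ge R_1$, with $R_1$ depending only on $a$.

If $R\le R_1$, then $d_i\le\|v\|+2\rho$, so $\Psi\le\psi(\|v\|)+2\rho$. The continuous function $s\coth(as)-\psi(s)$ has a positive minimum on $[0,R_1+1]$. Thus (4) holds as soon as $2\rho$ is smaller than this minimum. □

## 4 Optimality of the Stepsize Bounds

The first obstruction is the familiar local one.

**Proposition 4.1** *In the hyperbolic plane of curvature $-b^2$, take two points at distance $2\rho$ with equal weights. If $t>2/\psi(b\rho)$, then SDM with fixed stepsize $t$ fails to converge from some starting points.*

*Proof* Let $b=1$. The perpendicular bisector of the two points is invariant under the iteration. In its arclength coordinate, $f=F(s)=\frac12\operatorname{arcosh}^2(\cosh\rho\cosh s)$, and the iteration is $s\mapsto s-tF'(s)$. Since $F''(0)=\psi(\rho)$, the fixed point $0$ is repelling, so a convergent orbit must hit it exactly. The map is analytic and nonconstant, so only countably many orbits do. □

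The second obstruction is global. From a point at distance $R$, the data may subtend an angle of order $e^{-aR}$. We arrange that their tangent average misses the center by a comparable angle, in a plane where geodesics separate at rate $b$. The tool is the standard one of turning a given curve into a geodesic by a conformal change of the metric.

**Theorem 4.1** *Let $0\le a<b$ and $\varepsilon>0$, let $j\ge0$ be an integer, and suppose that*
$$2(j+1)\,a/b<t<2.$$
*There is a three-dimensional Hadamard manifold with $-b^2\le K\le-a^2$, whose curvature tensor has bounded covariant derivatives up to order $j$, with the following property. For two points at distance $2\varepsilon$ with equal weights, and a suitable $x^0$, SDM with fixed stepsize $t$ satisfies $d(x^k,x^*)\to\infty$.*

*Proof* Choose $a<a_0<b_0<b$ with $t>2(j+1)a_0/b_0$. Rescale so that $b_0=1$, and write $\mu=a_0$. Thus $a<\mu<1<b$ and $2(j+1)\mu<t<2$.

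*Step 1: The model.* Let $(r,\theta)$ be polar coordinates on the hyperbolic plane $\mathbb H^2$. On $M=\mathbb H^2\times\mathbb R$, consider the complete metric
$$g_0=dr^2+\sinh^2r\,d\theta^2+\cosh^2(\mu r)\,dy^2 .$$
Its curvature operator is diagonal in the coordinate planes, whose curvatures are $-1$, $-\mu^2$ and $-\mu\tanh(\mu r)\coth r$. Hence $-1\le K\le-\mu^2$.

The surface $\Sigma=\{y=0\}$ is a copy of $\mathbb H^2$, with origin $o$. Each half-plane $\theta=\text{const}$ is totally geodesic, of curvature $-\mu^2$. The data are the points $p_\pm$ with $r=0$ and $y=\pm\varepsilon$.

*Step 2: Bending one geodesic.* Fix $x=(R,\theta_0,0)$ with $R$ large. In the right triangle $x\,o\,p_+$, the tangent of the angle at $x$ is
$$\lambda=\tanh(\mu\varepsilon)/\sinh(\mu R).$$
Introduce the coordinates $s=R-r$, $z_1=(\theta-\theta_0)\sinh R$ and $z_2=y\cosh(\mu R)$. Then
$$g_0=ds^2+\frac{\sinh^2(R-s)}{\sinh^2R}\,dz_1^2+\frac{\cosh^2(\mu(R-s))}{\cosh^2(\mu R)}\,dz_2^2 .$$
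On the box $[-1,3]\times[-1,1]^2$, these coefficients are bounded away from zero and have bounded derivatives of every order, uniformly in $R\ge5$. The constants implied in this step are independent of $R$ and of the parameter $c$ introduced below.

Geodesics close to the $s$-axis are graphs solving an equation $z''=\Phi(s,z,z')$. Let $Z(s,\xi)$ be the solution with $z(0)=0$ and $z'(0)=\xi$. For small $\xi$ it exists on $[0,3]$ and has uniformly bounded derivatives, and $Z(s,0)=0$.

The segment from $x$ to $p_+$ begins as $Z(s,(0,\lambda))=(0,q(s))$. By Clairaut's relation, its angle with $\partial_s$ increases with $s$. Hence $q'\ge\lambda$, and $q\ge\lambda$ on $[1,2]$.

Let $c>0$ be small and put $\nu=c\lambda^{j+1}$. Fix a smooth function $\chi$ equal to $1$ for $s\le1$ and to $0$ for $s\ge2$, and set
$$\zeta(s)=Z\big(s,(\nu\chi(s),\lambda)\big).$$
Let $\Gamma_x$ follow the graph of $\zeta$ for $0\le s\le2$, and then the original segment to $p_+$. Its initial direction is $(1,\nu,\lambda)$.

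In every $C^k$ norm, $\zeta-(0,q)=O(\nu)$. So $\zeta''-\Phi(s,\zeta,\zeta')$ is $O(\nu)$ in every $C^k$ norm, and it vanishes outside $[1,2]$. The same is therefore true of the covector $\kappa(s)$ dual to the geodesic curvature vector of $\Gamma_x$. Let $\hat\kappa(s)\in\mathbb R^2$ consist of its $dz_1$ and $dz_2$ components.

Fix a bump function $\phi$ on $\mathbb R^2$, equal to $1$ near $0$ and supported in the disk of radius $\frac14$. Define
$$u_+(s,z)=\langle\hat\kappa(s),z-\zeta(s)\rangle\ \phi\Big(\frac{z-\zeta(s)}\lambda\Big),$$
and let $u_x$ be the sum of $u_+$ and its mirror image under $y\mapsto-y$. For small $c$ and large $R$, the following hold.

(i) On $[1,2]$ we have $\zeta_2\ge\lambda/2$, so the support of $u_+$ lies in $\{y>0\}$. The support of $u_x$ is a compact subset of
$$\{R-2\le r\le R-1,\quad |\theta-\theta_0|\le1/\sinh R,\quad y\ne0\}.$$

(ii) The derivatives of $u_x$ of order $i$ are $O(\nu\lambda^{1-i})$. Hence $\|u_x\|_{C^{j+2}}=O(c)$.

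(iii) Along $\Gamma_x$ we have $u_x=0$ and $du_x=\kappa$. Indeed, both covectors annihilate the tangent, and they agree on $\partial_{z_1}$ and $\partial_{z_2}$ in the box.

For a $g_0$-unit tangent $T$, the connection of $e^{2u}g_0$ satisfies $\tilde\nabla_TT=\nabla_TT+2\,du(T)T-\operatorname{grad}u$. By (iii), $\Gamma_x$ is a geodesic of $e^{2u_x}g_0$, and its length is unchanged. By (ii), we can fix $c$ so small that this metric satisfies $-b^2\le K\le-a^2$ for all large $R$.

*Step 3: The orbit.* Let $v_x\in T_x\Sigma$ be the projection of the initial unit tangent of $\Gamma_x$, multiplied by the length of $\Gamma_x$. This length is at least $R$, so $\|v_x\|\ge R/\sqrt{1+\lambda^2}\ge R-1$ for large $R$. The vector $v_x$ makes the angle $\omega=\arctan\nu$ with the direction to $o$, on the side of increasing $\theta$.

Define $x^k=(R_k,\theta_k,0)$ by $\theta_0=0$, $R_0$ large, and $x^{k+1}=\exp^\Sigma_{x^k}(tv_{x^k})$. Write $\nu_k,\omega_k$ for the corresponding values of $\nu,\omega$. The law of cosines gives
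$$\cosh R_{k+1}\ge\sinh R_k\,\sinh(t\|v_{x^k}\|)\,(1-\cos\omega_k).$$
Since $\omega_k$ is of order $e^{-(j+1)\mu R_k}$, there is a constant $C$, independent of $k$ and $R_0$, such that
$$R_{k+1}\ge\big(1+t-2(j+1)\mu\big)R_k-C.$$
For large $R_0$, this yields $R_{k+1}\ge R_k+3$ for all $k$.

The foot of the perpendicular from $o$ to the line $x^kx^{k+1}$ therefore lies between these two points. Its distance $h$ from $o$ satisfies $\sinh h=\sinh R_k\sin\omega_k$. Seen from $o$, the angle between $x^k$ and the foot is $\arctan(1/(\nu_k\cosh R_k))$, while the whole line subtends the angle $2\arctan(1/\sinh h)$. Thus
$$\arctan\frac1{\nu_k\cosh R_k}\le\theta_{k+1}-\theta_k\le\frac2{\sinh R_k\sin\omega_k}.$$
For large $R_0$, the left side exceeds $1/\sinh R_k$, because $\nu_k$ is small. The right sides have sum less than $1$, because $(j+1)\mu<1$. Consequently,
$$1/\sinh R_k<\theta_i-\theta_k<1\quad\text{for }i>k. \tag{5}$$

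*Step 4: The metric.* By (i), the supports of the functions $u_{x^k}$ are disjoint and locally finite. Put $u=\sum_ku_{x^k}$ and $g=e^{2u}g_0$. Since $u$ is bounded, $g$ is complete. It has the required curvature bounds, so $(M,g)$ is a Hadamard manifold. The bounds on the derivatives of the curvature follow from (ii) and the uniform charts, together with compactness modulo $y$-translations on $\{r\le5\}$.

Let $i>k$. The curve $\Gamma_{x^k}$ lies in $\{r\le R_k\}$, so it misses the support of $u_{x^i}$. The part of $\Gamma_{x^i}$ in $\{r\le R_k\}$ lies in the half-plane $\theta=\theta_i$, so by (5) it misses the support of $u_{x^k}$. Hence $\Gamma_{x^k}$ and its mirror image are $g$-geodesics from $x^k$ to $p_+$ and $p_-$. By uniqueness of geodesics, $v(x^k)=v_{x^k}$.

The reflection $y\mapsto-y$ is an isometry of $g$, and $u$ vanishes near $\Sigma$ and near the axis $r=0$. So $\Sigma$ is still a totally geodesic copy of $\mathbb H^2$, the data are at distance $2\varepsilon$, and $x^*=o$. The sequence $\{x^k\}$ is thus generated by SDM, and $d(x^k,x^*)=R_k\to\infty$. □

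Call $t>0$ *admissible* for $(a,b,\rho)$ if SDM with fixed stepsize $t$ converges from every starting point, on every Hadamard manifold with $-b^2\le K\le-a^2$, for all weighted data in a closed ball of radius $\rho$. Combining Theorems 3.1 and 3.2, Proposition 4.1, and Theorem 4.1 with $j=0$, we obtain the following.

**Corollary 4.1** *Let $0<a\le b$ and $\rho>0$.*

(a) *Every $t<2\tanh(a\rho)/(b\rho)$ is admissible, and no $t>\min\{2a/b,\ 2\tanh(b\rho)/(b\rho)\}$ is.*

(b) *These two bounds coincide if $a=b$, and their ratio never exceeds $\coth1<1.32$.*

(c) *If $a<b$ and $\rho\le\rho_0(a,b)$, the admissible stepsizes are exactly those in $]0,2a/b]$.*

(d) *The unit step is admissible for some $\rho>0$ if and only if $b^2\le4a^2$.*

For (b), note that the ratio is at most $\min\{a\rho,1\}/\tanh(a\rho)$.

**Remark 4.1** Taking $a=0$ in Theorem 4.1 shows that no fixed stepsize works from all starting points on all Hadamard manifolds with $-1\le K\le0$. This is so however small the data set is, and even if finitely many derivatives of the curvature are required to be bounded. The manifold we construct depends on $t$, $\varepsilon$ and $j$.

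## 5 Positive Definite Symmetric Matrices

Let $M=\mathbb S^m_{++}$, with the metric $\langle U,V\rangle_X=\operatorname{tr}(X^{-1}UX^{-1}V)$. Congruences $X\mapsto CXC^T$ are isometries, and $\exp_IH=e^H$. Suppose that the data satisfy
$$\alpha I\preceq A_i\preceq\beta I,\qquad 0<\alpha<\beta,$$
and define
$$\rho=\tfrac12\ln(\beta/\alpha),\qquad r=\rho+\min\{2\rho,\ \ln(3+3\rho)\},\qquad L=\psi(\rho+r).$$
Below, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ are the Frobenius and operator norms. The facts from matrix analysis that we use can be found in [15].

For a symmetric matrix $B$, let $S_BH=\frac12(BH-HB)$. In an orthonormal eigenbasis of $B$, with eigenvalues $b_j$, the operator $S_B$ multiplies $H_{jk}$ by $(b_j-b_k)/2$. Thus $\|S_BH\|_F\le\|B\|_{op}\|H\|_F$. Along the geodesic $e^{\tau B}$, the Jacobi operator is parallel and equal to $-S_B^2$, which gives the standard formula
$$\frac{d^2}{d\tau^2}\,\tfrac12d^2(e^{\tau H},e^B)\Big|_{\tau=0}=\sum_{j,k}\psi\Big(\frac{b_j-b_k}2\Big)H_{jk}^2. \tag{6}$$

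**Proposition 5.1** *Let $B_0,\dots,B_n$ be symmetric, with $e^{-\rho}e^{B_0}\preceq e^{B_i}\preceq e^{\rho}e^{B_0}$ for all $i$, and let $H=\sum_{i\ge1}w_iB_i$. Then*
$$\|\sinh(S_{B_0})H\|_F\le\sinh r\,\|H\|_F.$$

*Proof* The logarithm is operator monotone, so $\|B_i-B_0\|_{op}\le\rho$, and hence $\|H-B_0\|_{op}\le\rho$. Work in a basis where $B_0=\operatorname{diag}(b_j)$. Let $J=\{j:|b_j|>r\}$ and $q=|J|$. The matrix $N=\sinh(S_{B_0})H$ is antisymmetric, and
$$|N_{jk}|\le\sinh r\,|H_{jk}|\quad\text{for }j,k\notin J. \tag{7}$$
If $q=0$, we are done. Otherwise, let $\|Z\|_{(q)}$ be the Euclidean norm of the $q$ largest singular values of $Z$. This is a unitarily invariant norm, and it dominates the Frobenius norm of any $q$ rows of $Z$.

Fix $i\ge1$, and take the polar decomposition $e^{B_0/2}e^{-B_i/2}=e^EU$, with $E$ symmetric and $U$ orthogonal. The hypothesis gives $\|E\|_{op}\le\rho/2$. Since $B_i$ commutes with $e^{B_i/2}$,
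$$e^{B_0/2}B_ie^{-B_0/2}=e^EZe^{-E},\qquad Z=UB_iU^T.$$
Taking antisymmetric parts, $\sinh(S_{B_0})B_i=\sinh(2S_E)Z$. The operator $2S_E$ has norm at most $\rho$ with respect to $\|\cdot\|_{(q)}$. So the power series of $\sinh$ and Weyl's inequality give
$$\|\sinh(S_{B_0})B_i\|_{(q)}\le\sinh\rho\,\|B_i\|_{(q)}\le\sinh\rho\,\Big(\sum_{j\in J}(|b_j|+\rho)^2\Big)^{1/2}.$$
Averaging over $i$, the same bound holds for $\|N\|_{(q)}$.

For $j\in J$ we have $|H_{jj}|\ge|b_j|-\rho\ge\frac{r-\rho}{r+\rho}(|b_j|+\rho)$. The entries of $N$ not covered by (7) lie in the rows or columns indexed by $J$. Therefore
$$\|N\|_F^2\le\sinh^2r\sum_{j,k\notin J}H_{jk}^2+2\sinh^2\rho\,\Big(\frac{r+\rho}{r-\rho}\Big)^2\sum_{j\in J}H_{jj}^2 .$$
The two sums involve different entries of $H$. It remains to check that $\sqrt2\,\frac{r+\rho}{r-\rho}\sinh\rho\le\sinh r$.

If $r=3\rho$, this follows from $2\sqrt2<3$. If $r=\rho+s$ with $s=\ln(3+3\rho)>1$, it follows from $\sqrt2(1+2\rho)\le e^s$ and $e^s\sinh\rho\le\sinh(\rho+s)$. □

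**Theorem 5.1** *For every $X\in\mathbb S^m_{++}$ and every $\tau\in\mathbb R$,*
$$\frac{d^2}{d\tau^2}f\big(\exp_X\tau v(X)\big)\le L\,\|v(X)\|^2. \tag{8}$$
*Consequently, from every starting point, each step of SDM multiplies $f-f^*$ by at most*

(a) *$1-t(2-tL)$, for a fixed stepsize $t\in\,]0,2/L[$;*

(b) *$1-2\eta(1-\eta)/L$, for Armijo's rule.*

*Proof* Put $A_0=\sqrt{\alpha\beta}\,I$. The relations $e^{-\rho}A_0\preceq A_i\preceq e^\rho A_0$ are preserved by congruences, so we may assume that $X=I$. Let $B_i=\ln A_i$ for $0\le i\le n$. Then $v(I)=H=\sum_{i\ge1}w_iB_i$, and the geodesic is $e^{\tau H}$. We may assume $H\neq0$.

Fix $\tau$. The congruence by $e^{-\tau H/2}$ translates this geodesic along itself and takes $e^{\tau H}$ to $I$. It replaces $B_i$ by
$$B_i^\tau=\ln\big(e^{-\tau H/2}e^{B_i}e^{-\tau H/2}\big),$$
and we still have $\|B_i^\tau-B_0^\tau\|_{op}\le\rho$. For any symmetric $B$,
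$$\|H\|_F^2+2\|\sinh(S_B)H\|_F^2=\operatorname{tr}(e^BHe^{-B}H).$$
The right side takes the same value at $B_0$ and at $B_0^\tau$, because $H$ commutes with $e^{\tau H/2}$. By Proposition 5.1,
$$\|\sinh(S_{B_0^\tau})H\|_F\le\sinh r\,\|H\|_F.$$
Apply Jensen's inequality to the convex increasing function $\sinh^2\sqrt z$, with weights $H_{jk}^2/\|H\|_F^2$ in an eigenbasis of $B_0^\tau$. This gives $\|S_{B_0^\tau}H\|_F\le r\|H\|_F$, and hence
$$\|S_{B_i^\tau}H\|_F\le(r+\rho)\|H\|_F\quad\text{for all }i.$$
By (6) and Jensen's inequality for the concave increasing function $\psi(\sqrt z)$, the second derivative of $\frac12d^2(e^{\tau H},A_i)$ at $\tau$ is at most $\psi(r+\rho)\|H\|_F^2$. Averaging over $i$ proves (8).

Integrating (8), we get $f(\exp_Xtv)\le f(X)-t(1-tL/2)\|v\|^2$. Together with (1), this gives (a). It also shows that every $t\le2(1-\eta)/L$ passes Armijo's test. So $t_k\ge(1-\eta)/L$, and (b) follows from (1). □

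**Theorem 5.2** *If $m\ge2$ and $t>2/\psi(\rho)$, there are data with spectra in $[\alpha,\beta]$ and a starting point for which SDM with fixed stepsize $t$ does not converge. If $m=2$ and $0<t<2/\psi(\rho)$, it converges for all such data and all starting points.*

*Proof* The manifold $\mathbb S^2_{++}$ is the product of a line and the plane of matrices with determinant $1$, which has curvature $-\frac12$. SDM acts on the two factors separately, and it converges on the line for $t<2$. The data project into the ball of radius $\sqrt2\rho$ about $I$ in the plane. Theorem 3.1 with $a=b=1/\sqrt2$ proves the second assertion.

The matrices $\operatorname{diag}(\alpha,\beta)$ and $\operatorname{diag}(\beta,\alpha)$ lie at distance $2\sqrt2\rho$ in a totally geodesic plane of curvature $-\frac12$. Proposition 4.1 proves the first assertion for $m=2$. For $m>2$, append the block $\sqrt{\alpha\beta}\,I_{m-2}$ to all matrices. □

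**Remark 5.1** The gap between Theorems 5.1 and 5.2 is the factor $L/\psi(\rho)\le\psi(4\rho)/\psi(\rho)\le4$. It tends to $1$ as $\beta/\alpha\to1$, and to $2$ as $\beta/\alpha\to\infty$. The unit step converges from every starting point, for every $m$, if $\beta/\alpha\le2.6$. For $m=2$, its threshold is the solution $\beta/\alpha\approx46.06$ of $\psi(\rho)=2$.

## 6 Conclusions

For the $L^2$ center of mass, a fixed stepsize can be chosen independently of the starting point under pinched negative curvature and on positive definite matrices. Bounded nonpositive curvature alone does not allow this. We determined the threshold exactly in constant curvature, for small data sets under any pinching, and for $2\times2$ matrices. Two gaps remain: a factor below $1.32$ when $a<b$ and $\rho>\rho_0$, and a factor of at most $4$ for matrices of size $m\ge3$. We do not know whether $2/\psi(\rho)$ is the exact threshold for every matrix size.
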